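# Asynchronous Thompson Sampling Fails under Informative Evaluation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Thompson sampling (TS) for Bayesian optimisation has better regret bounds, in wall-clock time, than its synchronous and sequential versions, provided the evaluation times are independent of the objective. We show that an arbitrarily small dependence can reverse this ordering. For $M$ workers we construct a correctly specified Gaussian process on $O(M)$ points with the following property. If better points take longer to evaluate, however slightly, asynchronous TS needs time $e^{\Omega(M)}$ to reach a Bayes simple regret that a single worker reaches in time polynomial in $M$. A second construction keeps $M$ fixed and degrades the rate after $n$ evaluations from $n^{-1/2}$ to $n^{-O(\log M/M)}$. In both, the failure lasts as long as the size of the domain permits, up to a logarithm in the exponent. By contrast, times that depend only on the query and the observed value cost at most a polynomial factor, and a fixed feedback lag restores the usual guarantee without idling any worker.

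## 1 Introduction

Bayesian optimisation (BO) maximises an unknown function $f$ from expensive, noisy evaluations. When several workers are available, it is natural to give each a new query as soon as it becomes free. Kandasamy, Krishnamurthy, Schneider and Póczos [1] analysed a particularly simple rule of this kind, asyTS, which maximises a posterior sample and ignores the evaluations in progress. With evaluation times independent of $f$, their bounds rank asyTS ahead of the synchronous version synTS, and synTS ahead of the sequential version seqTS.

They asked whether two restrictions could be lifted. The first is an initialisation phase, which controls a factor $\xi_M$ in their bound. Later work removed this factor [5, 6]. The second is the model for evaluation times, which excludes their own neural network experiment, where the size of a model sets its training time. If larger models are both slower and better, then the order in which results arrive carries information about $f$.

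This paper shows how far the second restriction can be relaxed. The **main contributions** are as follows.

1. An example in which asyTS is exponentially slower in $M$ than seqTS. It works for every strictly increasing map from function values to times in $[1,4/3]$, however flat.
2. An example with a fixed number of workers in which the exponent of the rate deteriorates. It shows that the bound of [1] needs independence even with the factor $\xi_M$ retained.
3. Upper bounds that delimit the failure. They show that its duration is nearly the worst possible, that it requires dependence on something the algorithm does not observe, and that a fixed lag prevents it.

### Related Work

The analysis in [1] builds on [2, 3, 4]. Nava et al. [5] and Sugiura et al. [6] obtained Bayes simple regret bounds free of the number of workers, and the latter cover asynchronous schedules. Takeno and Iwazaki [7] removed the initialisation for a variance-inflated TS in the frequentist setting with deterministic delays. None of these papers considers a schedule that is informative about $f$. Three other lines of work are closer to the present question.

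1. **Fragility of TS:** Hamidi and Bayati [8] showed that linear TS can stall for a time exponential in the dimension. We borrow their device of adding up many small biases and hiding the optimum along the sum. Their examples use a wrong prior or noise law, or action sets chosen by an informed adversary. Here the prior and noise law are correct, the domain is fixed, and the bias comes from the algorithm's own dispatching.
2. **Dependent delays:** Lancewicki et al. [9] studied reward-dependent delays for elimination algorithms, and Verma et al. [10] allowed query-dependent delays in frequentist BO. Wu and Wager [11] reported experiments in which reward-dependent delays hurt TS. In our examples no result is late by more than a vanishing fraction of one evaluation, and the bias persists after the affected results have all arrived.
3. **Selection effects:** Evaluation-time bias is known in asynchronous evolutionary algorithms [12], and preferential sampling is known to bias kriging [13]. We show that asyTS generates a preferential design by itself, and we quantify the resulting regret.

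## 2 Preliminaries

Let $\mathcal X$ be finite with $|\mathcal X|\ge2$. Let $f\sim\mathcal{GP}(0,\kappa)$ be a Gaussian process (GP) with $\kappa(x,x)\le1$ and maximiser $x_\star$. The $j$th query dispatched is $x_j$. It returns $y_j=f(x_j)+\epsilon_j$, with independent $\mathcal N(0,\eta^2)$ noise and $0<\eta\le1$.

For a data set $D$, the usual regression formulas give a mean $\mu_D$, covariance $\kappa_D$ and standard deviation $\sigma_D$. We call this law the *GP posterior*, whether or not it is the true conditional law of $f$.

The simple regret $\mathrm{SR}(n)$ is $f(x_\star)$ minus the largest value of $f$ among the first $n$ completed evaluations. Similarly, $\mathrm{SR}'(T)$ uses those completed by time $T$, and equals $\max f-\min f$ if there are none. Their expectations are $\mathrm{BSR}(n)$ and $\mathrm{BSR}'(T)$.

**Evaluation times:** Evaluation $j$ takes time $t_j\in[1,t_{\max}]$. Let $\zeta_j$ be standard normals, independent of each other and of everything else. We distinguish three models.

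- *Independent:* $t_j=\tau(\zeta_j)$.
- *Observable:* $t_j=\tau(x_j,y_j,\zeta_j)$.
- *Latent:* $t_j=\tau\big(f(x_j)+\rho\eta\zeta_j\big)$, where $\tau$ is strictly increasing and $\rho\ge0$.

**Parallel BO:** There are $M$ workers, and simultaneous completions are processed one at a time. Put $L=\lceil 2t_{\max}M\rceil$. While one evaluation runs, every other worker starts at most $2t_{\max}$ evaluations. Hence evaluations $1,\dots,j-L$ are complete when $j$ is dispatched, and evaluations $1,\dots,n-L$ are among the first $n$ completed.

## 3 Thompson Sampling with Informative Evaluation Times

**A review of parallel TS:** Each algorithm draws $\tilde f_j$ from the GP posterior given a set $D_j$ of results, and queries $x_j=\arg\max\tilde f_j$. For seqTS, $D_j$ contains all earlier evaluations. For synTS it contains all earlier batches of size $M$. For asyTS it contains whatever has finished when a worker becomes free. No initial design is used.

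**TS with a fixed lag:** For comparison, lagTS also redeploys workers immediately, but takes $D_j$ to be exactly evaluations $1,\dots,j-L$. These are always available, so it never waits.

**The source of the bias:** Consider many independent points. While a point is under evaluation, asyTS treats it as unexplored and may dispatch it again. If good points are slower, they collect more duplicates. The posterior then shrinks good points towards zero less than bad points, so it overestimates their sum.

Only the *order* of completions matters here, which is why the size of the time differences is irrelevant. Over $\Theta(M)$ points, the error amounts to $\Theta(\sqrt M)$ posterior standard deviations.

### 3.1 Theoretical Results

The theorems are stated informally here. Their formal versions and all proofs are in Appendices A and B. We write $c,C$ for positive constants and $\lesssim$ for inequality up to a constant factor.

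**Maximum Information Gain:** Let $\Psi_n$ be the largest mutual information between $f$ and $n$ evaluations, with repetitions allowed [3]. Let $\frac12\log\xi_M$ bound the information in $M-1$ further evaluations given the past ones [4]. Put $\beta=2+2\log|\mathcal X|$. Up to logarithms, the bound of [1] for asyTS is $\sqrt{\xi_M\Psi_n/n}$.

Our baseline is the following sharper bound. It is essentially known [5, 6], and we prove the form we need.

**Proposition 1.** *For $n>2L$, the bound $\mathrm{BSR}(n)\le\sqrt{3\beta\Psi_n/(n-2L)}$ holds for seqTS, synTS and lagTS in all three models, and for asyTS with independent times.*

The first main result shows that nothing of this kind holds for asyTS with latent times.

**Theorem 2 (Many workers, Informal).** *Fix $\rho$. For large $M$ there is a GP on $O(M)$ points such that, for every strictly increasing $\tau:\mathbb R\to[1,4/3]$, asyTS satisfies $\mathrm{BSR}'(T)\ge 1/(6M\log^3M)$ for all $T\le e^{cM}$.*

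The range of $\tau$ can be as narrow as we please, in which case asyTS and synTS keep almost the same timetable. Table 1 shows how far apart their performance is.

| Times | seqTS | synTS, lagTS | asyTS |
|---|---|---|---|
| Independent | $\tilde O(M^3)$ | $\tilde O(M^2)$ | $\tilde O(M^2)$ |
| Observable | $\tilde O(M^3)$ | $\tilde O(M^2)$ | $\tilde O(M^4)$ |
| Latent | $\tilde O(M^3)$ | $\tilde O(M^2)$ | between $e^{\Omega(M)}$ and $e^{O(M\log M)}$ |

*Table 1: Time to reach Bayes simple regret $1/(7M\log^3M)$ on the prior of Theorem 2, with $t_{\max}=4/3$.*

For this prior $\xi_M$ is itself exponential in $M$, so one might hope that the original bound of [1] survives. The second main result rules this out.

**Theorem 3 (A fixed number of workers, Informal).** *Fix a large $M$ and any $\Delta\in(0,1/3]$. For every large $n$ there is a problem with $O(\log n)$ points and latent times in $[1,1+\Delta]$ for which $\xi_M$, $\Psi_n$ and $\beta$ are polylogarithmic in $n$, yet asyTS has*
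$$\mathrm{BSR}(n)\ge n^{-C\log M/M}.$$

Thus no bound of the form $C(M)\,\mathrm{poly}(\xi_M,\Psi_n,\beta,\log n)\,n^{-\alpha}$ holds with $\alpha>0$ independent of $M$.

Both examples trap the algorithm for $e^{\Omega(|\mathcal X|)}$ evaluations. This is optimal up to a logarithm in the exponent.

**Proposition 4.** *There is an absolute constant $C$ such that, with latent times, asyTS satisfies $\mathrm{BSR}(n)\le n^{-1/200}$ for all $n\ge(|\mathcal X|^{|\mathcal X|}M)^C$.*

Finally, correlation between the times and $f$ is not in itself the cause of the failure.

**Theorem 5 (Observable times, Informal).** *With observable times and constant $t_{\max}$, asyTS satisfies $\mathrm{BSR}(n)\lesssim M\sqrt{\beta(1+\Psi_n)/n}$ for $n\ge2L$.*

To see how narrow the distinction is, take $\rho=1$. The times $\tau(y_j)$ and $\tau(f(x_j)+\eta\zeta_j)$ have the same law given $f$ and $x_j$. The first costs at most a polynomial factor in $M$, and the second can cost an exponential one.

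## 4 Conclusion

Asynchronous TS tolerates bounded evaluation times that are explained by its own data. It can fail when they depend on the noiseless objective, however weakly. Synchronisation and a fixed lag both prevent this, because they make the queries independent of the order of completion.

The examples are asymptotic and use non-stationary kernels. Their noise level is polynomially small in $M$ or in $\log n$. We do not know whether similar examples exist for the squared exponential kernel in fixed dimension, or with two workers. It is also open whether the initialisation scheme of [4] protects asyTS against latent times.

# Appendix

## A Lower Bounds for Asynchronous Thompson Sampling

### A.1 Some Relevant Results on GPs

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Let $\mu_j,\kappa_j,\sigma_j$ refer to evaluations $1,\dots,j$, and to the prior when $j\le0$.

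**(F1)** For any queries, $\sum_{j\le n}\sigma_{j-1}^2(x_j)\le 2\Psi_n/\log(1+\eta^{-2})\le3\Psi_n$ [3, Lemmas 5.3 and 5.4]. The log-determinant formula for mutual information gives $\Psi_n\le\frac12|\mathcal X|\log(1+n\eta^{-2})$, and allows $\xi_M=(1+\eta^{-2})^M$.

**(F2)** If $(z_x)_{x\in\mathcal X}$ are standard normals with any joint law, then
$$\mathbb E\max_x(z_x)_+^2\le\int_0^\infty\min(1,|\mathcal X|e^{-u/2})\,du=\beta.$$

**(F3)** Write $f=f_\omega$ as a linear function of a standard normal vector $\omega$. Suppose $D$ has $n_x$ results at $x$, with mean $\bar y_x$. The GP posterior of $\omega$ has density proportional to $e^{-J/2}$, where
$$J(\omega')=\|\omega'\|^2+\eta^{-2}\sum_xn_x\big(\bar y_x-f_{\omega'}(x)\big)^2 .$$
Its mean minimises $J$. Expanding $J$ about that mean and using Cauchy–Schwarz gives $|f(x)-\mu_D(x)|\le\sqrt{J(\omega)}\,\sigma_D(x)$. Also $\sigma_D(x)\le\eta/\sqrt{n_x}$.

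### A.2 Notation & Set up

Latent times do not involve the observation noise. We may therefore give each point a *tape* of independent noise values, the $k$th of which is used for the $k$th result returned there. *Round $k$* consists of the $k$th evaluation of every worker. Tildes denote sampled values. Both examples are described with unit noise and rescaled afterwards, which does not change the algorithm.

Both use the following *duplication experiment*. Let $K=2M$, and let $w_1,\dots,w_K$ be independent standard normals. Let $E_i(n)$ be the sum of the first $n$ entries on tape $i$, and put
$$m_i(n)=\frac{nw_i+E_i(n)}{n+1},\qquad Y_i=|w_i|+\sup_{n\ge1}\frac{|E_i(n)|}{n}.$$
After $n$ results at $i$, the GP posterior of $w_i$ is $\mathcal N(m_i(n),1/(n+1))$. We have $|m_i(n)|\le Y_i$, and a union bound shows that $Y_i$ has Gaussian tails.

Fix an integer $q\in[M/3,M]$ and a permutation-invariant function $\theta:\mathbb R^K\to[0,1]$ such that
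$$\theta(v)\ge1/10\quad\text{whenever }\ \max_iv_i>0\ \text{ and }\ \Big|\sum_iv_i\Big|\le M^{3/2}.\tag{1}$$

1. Draw $i_1,\dots,i_q$ independently and uniformly from $\{1,\dots,K\}$. Give draw $j$ the *key* $w_{i_j}+\rho\zeta_j$.
2. Return the $q$ results in increasing order of key.
3. After the $k$th result, take a fresh sample $\tilde w^k$ from the GP posterior. With probability $\theta(\tilde w^k)$, *request* the index $\arg\max_i\tilde w^k_i$.

Let $N_i$ be the total number of draws and requests of $i$.

### A.3 Many Workers

**Theorem 6.** *For each $\rho\ge0$ there are $c>0$ and $M_0$ with the following property. For every $M\ge M_0$ there is a GP on $32M+1$ points, with $\eta^2=1/(2M)$, such that for every strictly increasing $\tau:\mathbb R\to[1,4/3]$, asyTS with latent times satisfies*
$$\mathbb P\Big(\mathrm{SR}'(e^{cM})\ge\frac1{2M\log^3M}\Big)\ge\frac13 .$$

The bias is supplied by the next lemma, which is proved in Section A.3.1.

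**Lemma 7.** *There is $c_0=c_0(\rho)>0$ such that, for all large $M$ and uniformly in $q$ and $\theta$,*
$$\mathbb P\Big(\sum_im_i(N_i)\ge c_0M\Big)\ge0.98 .$$
*The same holds if the request following the first result is discarded.*

**Proof of Theorem 6.** Put $\ell=\log M$ and $\gamma=M^{-1/2}\ell^{-2}$. Let $g$, $w_1,\dots,w_K$ and $h_1,\dots,h_{30M}$ be independent standard normals. Put $G=\sqrt M\,g$ and $S=K^{-1/2}\sum_iw_i$, and define
$$f(\text{probe }i)=w_i,\qquad f(\text{decoy})=G,\qquad f(\text{target }l)=G+\gamma(h_l-S).$$
Dividing values and noise by $\sqrt{2M}$ gives the required normalisation. Since times lie in $[1,4/3]$, round 1 ends before any evaluation of round 2 does, and likewise for rounds 2 and 3.

Let $\mathcal E$ be the event that $g\ge1/10$ and that the following are all at most $\ell$ in absolute value: $g$, $S$, every $w_i$ and $h_l$, the variables $\zeta_1,\dots,\zeta_M$, and every running average of every tape. Then $\mathbb P(\mathcal E)\to\bar\Phi(0.1)>0.46$.

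**Step 1: the first round creates the bias.** The first $M$ queries are independent of each other and of $f$. Each is a probe with probability $1/2+o(1)$, and is then uniform among the probes. So the number $q$ of probe queries lies in $[M/3,M-1]$ with probability $1-o(1)$.

On $\mathcal E$ these $q$ evaluations finish first, in order of key. During that time the GP posterior of $(g,h)$ is still the prior. Dispatches $M+1,\dots,M+q$ therefore follow the duplication experiment with
$$\theta(v)=\mathbb P\Big(\sqrt M\tilde g+\gamma\big(\max_l\tilde h_l-K^{-1/2}\textstyle\sum_iv_i\big)_+<\max_iv_i\Big).$$
Considering the event $\{\tilde g\le-1,\ \max_l\tilde h_l\le M\}$ shows that (1) holds. The experiment can be defined on the whole probability space from the first-round probe queries, and it agrees with the run on $\mathcal E$. By Lemma 7, after removing probability $0.02+o(1)$ from $\mathcal E$,
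$$\sum_im_i(N_i)\ge c_0M,\tag{2}$$
where $N_i$ counts probe $i$ among the first $M+q$ dispatches.

**Step 2: other results do not remove it.** Work on $\mathcal E$. Take any data set with $n_i$ results at probe $i$ and $p\ge1$ other results, at most $3M$ of which are at targets. Let $v=(w,h)$, and let $v^\circ=((m_i(n_i))_i,0)$ be its GP posterior mean given the probe results alone.

The other results form a vector $y=G\mathbf 1+\gamma Hv+\epsilon$. The matrix $H$ has at most $3M$ nonzero rows, each of norm $\sqrt2$. Integrating out $G$, the GP posterior mean $\hat v$ satisfies
$$\hat v-v^\circ=\gamma\,\Sigma H^\top\Pi\,\big(G\mathbf 1+\epsilon+\gamma H(v-v^\circ)\big),$$
where $\Pi=(I+M\mathbf 1\mathbf 1^\top)^{-1}\preceq I$ and $\Sigma\preceq I$ is the GP posterior covariance of $v$.

Now $\Pi(G\mathbf 1+\epsilon)=\epsilon+\delta\mathbf 1$, where $\delta=(G-Mp\bar\epsilon)/(1+Mp)$ and $\bar\epsilon$ is the mean of $\epsilon$. Thus $|\delta|\le2\ell$. Grouping rows by target gives $\|H^\top(\epsilon+\delta\mathbf 1)\|=O(M\ell)$. Also $\|H\|^2\le6M$ and $\|v-v^\circ\|=O(\sqrt M\ell)$. Hence
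$$\|\hat v-v^\circ\|=O(\gamma M\ell+\gamma^2M^{3/2}\ell)=O(\sqrt M/\ell).$$
The GP posterior mean of $G$ is
$$\frac{Mp}{1+Mp}\Big(G+\bar\epsilon+\frac\gamma p\mathbf 1^\top H(v-\hat v)\Big)=G+O(\ell).$$
Its GP posterior variance is at most $1+2\gamma^2$, the mean squared error of estimating $G$ by one non-probe result.

Gaussian tail bounds now give two conclusions, uniformly in $p$.

- A probe is chosen with probability at most $e^{-c_1M}$, since this requires $\tilde G\le\sqrt M/20$ or some $\tilde w_i\ge\sqrt M/20$.
- If $n_i=N_i$ for all $i$ and (2) holds, a target is chosen with probability at most $e^{-c_1M}$. Indeed, each $\tilde h_l-\tilde S$ has mean at most $-c_0\sqrt M/2$ and variance at most $2$.

**Step 3: the trap.** Call dispatch $j>M+q$ an *escape* if it is a probe, or if $j>3M$ and it is a target. Until the first escape, Step 2 applies to every such dispatch. If $j>3M$, then rounds 1 and 2 are complete, so $n_i=N_i$.

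There are at most $M(T+1)$ dispatches by time $T$. Conditioning on $f$, the tapes and the past, a union bound shows that an escape by time $T=e^{c_1M/2}$ has probability $o(1)$. Without an escape, targets occur only among the first $3M$ dispatches.

**Step 4: the optimum is missed.** The run depends on $h_l$ only after target $l$ is dispatched. Given the unordered values of $h$, each newly dispatched target therefore receives a uniformly random remaining value. So the best target is among the first $3M$ dispatches with probability at most $1/10$.

The maximum of $30M$ standard normals is of order $\sqrt\ell$, and its lead over the runner-up is of order $1/\sqrt\ell$ in probability. Hence, with probability $1-o(1)$, this lead exceeds $1/\ell$ and $\max_lh_l-S\ge1$.

Altogether, the regret is at least $\gamma/\ell$ with probability at least $0.46-0.02-0.1-o(1)>1/3$. After rescaling it is at least $1/(\sqrt2M\ell^3)$. ∎

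#### A.3.1 Proof of Lemma 7

All estimates are uniform in $q$ and $\theta$. Let $a_i$ count the draws of $i$. Let $r_i$ be the position of its first result, with $r_i=q+1$ if $a_i=0$. Let $n_i$ be $a_i$ plus the number of requests of $i$ at steps $k<r_i$, while it is still unobserved. At every step, at least $M$ indices are unobserved.

Let $\mathcal F$ be generated by $w$, the tapes, the draws and the keys. Given $\mathcal F$, the outcomes of the $q$ sampling steps are independent.

**Replacing $N_i$ by $n_i$.** Call $i$ *warm* if $Y_i>(\log M)^{1/4}$. The expected number of warm indices is $o(M)$. Put $z=\sqrt{1.5\log M}$.

An observed coordinate that is not warm has variance at most $1/2$, so its sample exceeds $z$ with probability at most $M^{-3/2+o(1)}$. Some unobserved coordinate exceeds $z$ with probability at least $1-e^{-M\bar\Phi(z)}=1-o(1)$. Thus each step requests an observed index that is not warm with probability $o(1)$.

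It follows that $I=\{i:N_i\ne n_i\}$ has expected size $o(M)$, and
$$\sum_i|m_i(N_i)-m_i(n_i)|\le2\Big(|I|\sum_iY_i^2\Big)^{1/2}=o_P(M).$$
Discarding one request changes the sum by at most $2\max_iY_i=o_P(M)$.

**Removing the noise.** We have
$$\sum_im_i(n_i)=\sum_iw_i+\sum_i\frac{E_i(n_i)}{1+n_i}-W,\qquad W=\sum_i\frac{w_i}{1+n_i}.$$
Condition on $w$, the draws, the keys and the sampler's random seeds, and order the indices by $r_i$. Then $n_i$ depends only on the tapes of earlier indices. The middle sum is therefore a martingale whose increments have variance at most $1/4$.

Both sums on the right are thus $O_P(\sqrt M)$. It remains to show that $W\le-cM$ with probability $0.99-o(1)$.

**The conditional mean of $W$.** Changing the outcome of one step changes $W$ by at most $\max_i|w_i|$. The Efron–Stein inequality gives $W=\mathbb E[W\mid\mathcal F]+o_P(M)$.

By symmetry, step $k$ requests each unobserved index with the same conditional probability $p_k\le1/M$. Use $1/(1+n)=\int_0^1s^n\,ds$ and telescope the resulting product. This gives
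$$\mathbb E\Big[\frac1{1+n_i}\,\Big|\,\mathcal F\Big]=\frac1{1+a_i}-\sum_{k<r_i}d(a_i,k),$$
where
$$d(a,k)=p_k\int_0^1s^a(1-s)\prod_{k'<k}\big(1-p_{k'}(1-s)\big)\,ds .$$
Here $d\ge0$, $\sum_kd(a,k)\le1$, and $d(1,k)\ge p_k(1-1/M)^M/6\ge p_k/24$. The $a_i$ are independent of $w$, so
$$\mathbb E[W\mid\mathcal F]=O_P(\sqrt M)-\sum_a\sum_{k\le q}d(a,k)\sum_{i:\,a_i=a,\ r_i>k}w_i.\tag{3}$$

Let $u_k$ be the $k$th smallest key. Let $v_i$ be the smallest key of index $i$, with $v_i=\infty$ if $a_i=0$. Almost surely, $r_i>k$ if and only if $v_i>u_k$.

Given the draws, the $K_a$ pairs $(w_i,v_i)$ with $a_i=a$ are i.i.d. Put $\psi_a(u)=\mathbb E[w_i\mathbf 1\{v_i>u\}]$ for such a pair. This is nonnegative, because $\mathbb P(v_i>u\mid w_i)$ is nondecreasing in $w_i$. Moreover
$$\psi_1(u)=(1+\rho^2)^{-1/2}\,\phi\big(u/\sqrt{1+\rho^2}\big).$$
Symmetrisation, followed by Doob's $L^2$ inequality in the order of the $v_i$, gives
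$$\mathbb E\sup_u\Big|\sum_{i:\,a_i=a}w_i\mathbf 1\{v_i>u\}-K_a\psi_a(u)\Big|\le4\sqrt{K_a}.$$
The $a_i$ take at most $\sqrt{2M}+1$ distinct values, so $\sum_a\sqrt{K_a}=O(M^{3/4})$. Substituting in (3) and keeping only $a=1$,
$$\mathbb E[W\mid\mathcal F]\le o_P(M)-\frac{K_1}{24}\sum_kp_k\psi_1(u_k).\tag{4}$$

We have $\mathbb EK_1=q(1-1/K)^{q-1}\ge M/6$, and changing one draw changes $K_1$ by at most $2$. Thus $K_1\ge M/7$ with probability $1-o(1)$. The keys of these $K_1$ indices are independent normals. So, with probability $1-o(1)$, at least $cM$ steps have $|u_k|\le1$, and $\psi_1(u_k)\ge c$ at those steps.

**A lower bound on $p_k$.** Choose $z'$ with $\bar\Phi(z')=1/(200M)$, and let
$$\Gamma=\sum_i\sum_{n=1}^{a_i}\bar\Phi\big((z'-m_i(n))\sqrt{n+1}\big).$$
For fixed $i$ and $n$, the summand is the true conditional probability that $w_i>z'$ given $n$ results. Its mean is $\bar\Phi(z')$. Hence $\mathbb E\Gamma\le1/200$, and with probability at least $0.99-o(1)$ we have both $\Gamma\le1/2$ and $\max_iY_i\le\log M$.

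On this event the following hold at every step, conditionally on $\mathcal F$.

- No observed coordinate exceeds $z'$, with probability at least $1/2$.
- Independently, some unobserved coordinate exceeds $z'$, with probability at least $1-e^{-1/200}$.
- $|\sum_i\tilde w_i^k|\le M^{3/2}$, with probability $1-o(1)$.

By (1), an unobserved index is requested with probability bounded below by a constant. So $p_k\ge c/M$ for every $k$, and (4) completes the proof. ∎

### A.4 A Fixed Number of Workers

**Theorem 8.** *There are absolute constants $C,M_0$ with the following property. Let $M\ge M_0$, $\Delta\in(0,1/3]$ and $n\ge n_0(M)$. There are a GP with $|\mathcal X|\le C\log n$, a noise level $\eta\ge(\log n)^{-5}$, and a strictly increasing $\tau:\mathbb R\to[1,1+\Delta]$ such that asyTS with $t_j=\tau(f(x_j))$ satisfies*
$$\mathrm{BSR}(n)\ge n^{-C\log M/M}.$$

The claims about $\xi_M$, $\Psi_n$ and $\beta$ in Theorem 3 then follow from (F1).

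**Proof.** We make asyTS run the duplication experiment $R$ times in succession. Each repetition costs a factor $M^{-O(1)}$ in probability and multiplies the duration of the trap by $e^{\Omega(M)}$. Throughout, $M$ is large and fixed, $R\to\infty$, and implied constants in $O(\cdot)$ may depend on $M$.

**The construction.** Let $\lambda=4\sqrt{\log M}$. Take independent standard normals $b$, $g_1,\dots,g_R$, and $w_{r,i}$ for $0\le r<R$ and $1\le i\le K$. Put
$$Z_0=-b,\qquad Z_r=Z_{r-1}-\lambda b+g_r,\qquad V_r=Z_r+4rb,\qquad S=(RK)^{-1/2}\sum_{r,i}w_{r,i}.$$
The points and their values are as follows.

| Point | Value |
|---|---|
| clock $0$ | $R^5Z_0$ |
| clock $r$, for $1\le r\le R$ | $R^3Z_r$ |
| probe $i$ of group $r$ | $MV_r+w_{r,i}$ |
| decoy | $MV_{R-1}+R(Z_R+4b)$ |
| target | $f(\text{decoy})-S$ |

Dividing by $R^5$ gives $\kappa(x,x)\le1$ and $\eta=R^{-5}$. In the undivided units, let $\tau(u)=1+\delta e^u$ for $u\le R^2$, with $\delta=\Delta e^{-R^2}/2$. Extend it to a strictly increasing function bounded by $1+\Delta$.

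Let $\mathcal A$ be the event that:

- $Z_r\in[-2,-1]$ for all $r$;
- all running averages of the clock tapes lie in $[-3,3]$;
- the partial sums of the decoy tape satisfy $E(k)^2\le4MRk$ for all $k\le e^{MR}$;
- all queries of round 1 are at clock $0$.

The first condition asks that $b\in[1,2]$ and that each $g_r$ lie in a unit interval, determined by the past, inside $[0,2\lambda+1]$. Each such interval has probability at least $\phi(2\lambda+1)\ge M^{-33}$. Each clock tape qualifies with probability at least $1/2$, and the decoy tape with probability $1-o(1)$.

A prior sample selects clock $0$ with probability $1/2-o(1)$, since all other values have standard deviation $O(R^4)$. Hence $\mathbb P(\mathcal A)\ge M^{-34R}$. On $\mathcal A$ we have $V_{r+1}\ge V_r+3$.

*Stage $r$*, for $0\le r<R$, consists of rounds $2r+2$ and $2r+3$. Define $m_{r,i}$ and $Y_{r,i}$ from $w_{r,i}$ and its tape as in Section A.2. Let $N_{r,i}$ count the stage's queries at probe $(r,i)$. The stage *succeeds* if:

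1. the first query dispatched in its second round is clock $r+1$, and all its other queries are in group $r$;
2. all $Y_{r,i}\le\log M$, the values $w_{r,1},\dots,w_{r,K}$ are at least $M^{-3}$ apart, and $\sum_iw_{r,i}\le-\sqrt K$;
3. $\sum_im_{r,i}(N_{r,i})\ge c_0M$, where $c_0=c_0(0)$.

We say the run *conforms* during stage $r$ if $\mathcal A$ holds, all earlier stages succeeded, condition 2 holds, and condition 1 has not yet been violated. After the last stage, it conforms if $\mathcal A$ holds, all stages succeeded, and all later queries have been at the decoy. We treat this final phase as $r=R$ and consider at most $e^{MR}$ dispatches.

**Step 1: the order of completions.** In a conforming run all evaluated values are at most $O(R)$. Thus each round $k\le2R+1$ ends before time $k+1$, and these rounds do not interleave.

When stage $r$ begins, the workers' accumulated delays differ by at most
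$$2\delta M\sum_{s<r}e^{MV_s}\le4\delta Me^{MV_r-3M}.$$
The durations of distinct probes in group $r$ differ by at least $\delta e^{MV_r}M^{-4}$, which is larger. So the first round of the stage finishes in increasing order of $w_{r,i}$.

In the second round, clock $r+1$ starts first and is the shortest evaluation, so it finishes first. Consequently, every dispatch in stage $r$ sees results from clocks $0,\dots,r$ and from no later clock or group.

**Step 2: the samples.** Evaluate $J$ from (F3) at the true parameters, with the coordinates of groups after $r$ set to zero. In a conforming run this gives $O(R)$. The minimum of $J$ is no larger, so for $s\le r$ the GP posterior mean of $Z_s$ is within $O(R^{-5/2})$ of $Z_s$. Its standard deviation is at most $R^{-3}$.

Therefore, except with probability $e^{-R^2/9}$, a sample satisfies
$$|\tilde Z_s-Z_s|\le R^{-2}\quad\text{and}\quad|\tilde V_s-V_s|\le5/R\qquad\text{for all }s\le r.\tag{5}$$
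Given $\tilde Z_0,\dots,\tilde Z_r$, the remaining variables are independent. The $\tilde g_s$ with $s>r$ are standard normal. Under (5), a probe with $k$ results has
$$\tilde w_{s,i}\sim\mathcal N\big(m_{s,i}(k)+O(1/R),\ 1/(k+1)\big).\tag{6}$$
In particular, $|\tilde S|\le R$ and all $\tilde w_{s,i}\le R$ with probability $1-o(1)$.

**Step 3: the usual choice in stage $r<R$.** Except with probability $\sum_{k\ge1}e^{-9\lambda^2k/32}\le M^{-4}$,
$$\tilde g_{r+1}+\dots+\tilde g_{r+k}\le3\lambda k/4\qquad\text{for all }1\le k\le R-r.\tag{7}$$
Under (5) and (7), $\tilde Z_{r+k}\le\tilde Z_r-\lambda k/5$. For large $M$ this has three consequences.

- Every clock has sampled value at most $-R^3/2$.
- $\tilde V_s\le\tilde V_r-2|s-r|$ for all $s$.
- $\tilde Z_R+4\tilde b\le-2$. If also $|\tilde S|\le R$, the decoy and the target have sampled values at most $M\tilde V_r-R$.

Except with probability $M^{-4}$, we have $\tilde w_{s,i}\le M|s-r|$ for all $s\ne r$ and all $i$. Except with probability $2^{-M}$, some unobserved probe of group $r$ has $\tilde w_{r,i}>0$. When all these events hold, the query is the probe of group $r$ with the largest $\tilde w_{r,i}$.

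By (6), the law of the query is thus within total variation distance $M^{-3}$ of the corresponding draw or request in the duplication experiment with $q=M$, $\theta\equiv1$ and $\rho=0$.

**Step 4: advancing the clock.** Suppose instead that $\tilde g_{r+1}\in[2\lambda+4,2\lambda+5]$, and that (7) holds with $r+1$ in place of $r$. Then $\tilde Z_{r+1}\ge1$, and clock $r+1$ beats the other clocks. The remaining sampled values are at most $O(R)$ with probability $1-o(1)$. So clock $r+1$ is chosen with probability at least $\phi(2\lambda+5)/3\ge M^{-33}$.

Consider the modified run in which the first query of the stage's second round is set to clock $r+1$. Given the earlier stages, the variables and tapes of group $r$ are fresh. Condition 2 has probability at least $0.15$ for large $M$, since $\bar\Phi(1)>0.158$. Couple the other $2M-1$ queries with the experiment using Step 3. By Lemma 7, the modified stage succeeds with probability at least $0.15-0.02-2M^{-2}\ge0.1$.

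The real stage therefore succeeds with conditional probability at least $M^{-33}/10$. Hence $\mathcal A$ holds and all stages succeed with probability at least $M^{-68R}$.

**Step 5: the trap.** On this event, every later dispatch sees all the clocks and all but at most $M$ of the probe results. While the run conforms, (5) and (6) show that $\tilde S$ has conditional variance at most $1$ and conditional mean at least
$$\frac{c_0MR-2K\log M}{\sqrt{RK}}-o(1)\ge\frac{c_0}2\sqrt{MR}.$$
The decoy has sampled value at least $M\tilde V_{R-1}+R$. It beats all clocks, and a probe can beat it only if $\tilde w_{s,i}\ge R$. Thus each query is the decoy except with probability $2e^{-c_0^2MR/8}$.

Put $c=\min(c_0^2/16,1/2)$. With conditional probability $1-o(1)$, the target is absent from the first $e^{cMR}+M$ dispatches. No evaluated point is then better than the decoy, and $f(\text{target})-f(\text{decoy})=-S\ge\sqrt R$.

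After rescaling, $\mathrm{BSR}(n)\ge M^{-69R}$ for all $n\le e^{cMR}$. Taking $R=\lceil\log n/(cM)\rceil$ proves the theorem. ∎

## B Upper Bounds with Dependent Evaluation Times

### B.1 Proof of Proposition 1

For asyTS, condition on the independent times. In every case the index sets of the $D_j$ are then deterministic and increasing, and they contain $1,\dots,j-L$. Given $D_j$ and $x_1,\dots,x_{j-1}$, the GP posterior is the true law of $f$. So $x_j$ and $x_\star$ have the same conditional law, as in [2]. By (F2),
$$\mathbb E[f(x_\star)-f(x_j)]=\mathbb E[f(x_\star)-\mu_{D_j}(x_\star)]\le\big(\beta\,\mathbb E\sigma^2_{j-L}(x_\star)\big)^{1/2}.$$
Posterior variances depend only on the queries, so also $\mathbb E\sigma_{i-1}^2(x_\star)=\mathbb E\sigma_{i-1}^2(x_i)$. By (F1),
$$k\,\mathbb E\sigma_k^2(x_\star)\le\sum_{i\le k}\mathbb E\sigma_{i-1}^2(x_i)\le3\Psi_k .$$
Take $j=n-L$ and $k=n-2L$. ∎

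### B.2 Proof of Proposition 4

Write $N=|\mathcal X|$, take $\omega\in\mathbb R^N$ in (F3), and let $E_x(k)$ be the partial sums of the tape at $x$. Put
$$Q=\|\omega\|^2+\sum_x\max_{k\le n}\frac{E_x(k)^2}{k\eta^2}.$$
By (F3), $|f-\mu_{D_j}|\le\sqrt Q\,\sigma_{D_j}$ for all $j\le n$.

By Doob's inequality, the maximum of $E_x(k)^2/(k\eta^2)$ over a dyadic block of $k$ exceeds $u$ with probability at most $2e^{-u/4}$. Hence $\mathbb Ee^{Q/8}\le(4\log_22n)^N$. This is at most $n^{1/64}$ when $n\ge N^{CN}$. Thus $Q\le Q_0:=\frac14\log n$ except with probability $n^{-1/64}$.

Call step $j$ *optimistic* if $\tilde f_j(x_\star)\ge\mu_{D_j}(x_\star)+\sqrt{Q_0}\,\sigma_{D_j}(x_\star)$. Given $f$, the tapes and the past, this has probability at least $\bar\Phi(\sqrt{Q_0})\ge n^{-1/4}$. Except with probability $2/n$, both of the following hold.

- At least $n^{3/4}/2$ of the first $n$ steps are optimistic.
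- $\tilde f_j\le\mu_{D_j}+\sqrt{6\log n}\,\sigma_{D_j}$ for all $j\le n$.

At most $N(\sqrt n+M)$ steps query a point with fewer than $\sqrt n$ results in $D_j$. At most $M$ of the first $n$ dispatches are missing from the first $n$ completions. So some completed optimistic step has $\sigma_{D_j}(x_j)\le n^{-1/4}$. If $Q\le Q_0$, then at that step
$$f(x_\star)\le\tilde f_j(x_\star)\le\tilde f_j(x_j)\le f(x_j)+3n^{-1/4}\sqrt{\log n}.$$
On the exceptional events, use $\mathrm{SR}(n)\le2\max|f|$, (F2) and Cauchy–Schwarz. Their contribution is $O(\sqrt\beta\,n^{-1/128})$. The total is at most $n^{-1/200}$ when $C$ is large. ∎

### B.3 Observable Times

**Theorem 9.** *With observable times in $[1,t_{\max}]$ and $n>L$, asyTS satisfies*
$$\mathrm{BSR}(n)\le\frac{L+(\sqrt\beta+\sqrt L)\sqrt{3M\Psi_n}}{\sqrt{n-L}} .$$

**Proof.** Let $\mathcal H_j$ be generated by $(x_i,y_i,\zeta_i)_{i<j}$, including the results not yet returned. It determines $D_j$. By induction, the true law of $f$ given $\mathcal H_j$ and $x_j$ is $\mathcal{GP}(\mu_{j-1},\kappa_{j-1})$.

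For an index set $A$ with Gram matrix $K_A$, let $\mathcal Q(A)=y_A^\top(K_A+\eta^2I)^{-1}y_A$. By the Schur complement formula, enlarging $A$ increases $\mathcal Q$ by the squared Mahalanobis norm of the new residuals. Put $\chi_j^2=\mathcal Q(\{1,\dots,j-1\})-\mathcal Q(D_j)$. The regression formulas and Cauchy–Schwarz give
$$|\mu_{j-1}(x)-\mu_{D_j}(x)|\le\chi_j\big(\sigma^2_{D_j}(x)-\sigma^2_{j-1}(x)\big)^{1/2}.\tag{8}$$
Since $D_j$ contains evaluations $1,\dots,j-L$,
$$\chi_j^2\le\sum_{\max(0,j-L)<i<j}\frac{(y_i-\mu_{i-1}(x_i))^2}{\sigma^2_{i-1}(x_i)+\eta^2}.$$
Each term has mean one, so $\mathbb E\chi_j^2\le L$.

Using $\mathbb Ef(x_j)=\mathbb E\mu_{j-1}(x_j)$, write the Bayes cumulative regret of the first $k$ dispatches as $A_1+A_2$, where
$$A_1=\sum_{j\le k}\mathbb E[\max f-\max\tilde f_j],\qquad A_2=\sum_{j\le k}\mathbb E[\tilde f_j(x_j)-\mu_{j-1}(x_j)].$$

Given $\mathcal H_j$, the sample $\tilde f_j$ has the law of $f-\mu_{j-1}+\mu_{D_j}+u$, where $u$ is an independent centred GP with covariance $\kappa_{D_j}-\kappa_{j-1}$. Evaluating this function at $x_\star$ shows that
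$$\mathbb E[\max f-\max\tilde f_j]\le\mathbb E[\mu_{j-1}(x_\star)-\mu_{D_j}(x_\star)].$$
The sum $\sum_j\big(\sigma^2_{j-L}(x_\star)-\sigma^2_{j-1}(x_\star)\big)$ telescopes to at most $L$. So (8) and Cauchy–Schwarz give $A_1\le L\sqrt k$.

For $A_2$, add and subtract $\mu_{D_j}(x_j)$. By (F2) and (8),
$$A_2\le(\sqrt\beta+\sqrt L)\Big(k\,\mathbb E\sum_{j\le k}\sigma^2_{D_j}(x_j)\Big)^{1/2}.$$
The set $D_j$ contains all earlier results of the worker that receives $x_j$. Applying (F1) to each worker separately bounds the inner sum by $3M\Psi_k$.

Finally take $k=n-L$. These dispatches are among the first $n$ completed, so $\mathrm{BSR}(n)\le(A_1+A_2)/k$. ∎
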